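# A SECANT METHOD WITH NEARLY LINEAR EVALUATION COST UNDER THE POTRA–PTÁK CONDITION

Claude

*Autonomous unpublished manuscript*

Potra and Pták [14] found the exact condition on the initial data which guarantees convergence of the double step secant method. Let $f$ have a divided difference $[\cdot,\cdot;f]$ satisfying a Lipschitz condition with constant $H$, and put $A_0=[y_0,x_0;f]$. Their hypotheses are

$$|A_0^{-1}|\le 1/d_0,\quad |y_0-x_0|\le q_0,\quad |A_0^{-1}f(x_0)|\le r_0,\quad \big(\sqrt{r_0}+\sqrt{q_0+r_0}\big)^2\le d_0/H. \tag{1}$$

If the last inequality fails, there need not be a root. For $q_0=0$ it is Kantorovich's condition.

Secant methods are chosen for their economy, so one would like to know how many values of $f$ it takes to compute the root which (1) guarantees. There are two difficulties. In dimension $n$, a divided difference of the usual kind costs about $n$ values. Moreover, (1) allows the root to be singular, and the sharp estimates of [14], like those for Newton's method [8], then decrease only geometrically. For accuracy $\varepsilon=e^{-L}$ they give a cost of order $nL$.

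We show that both difficulties can be removed together. Let $f$ act between real normed spaces of dimension $n$, and let its domain contain the ball about $x_0$ of radius $\varrho=r_0+\sqrt{r_0(q_0+r_0)}$. This is the radius required in [14] when equality holds in the last inequality of (1). Given the data in (1) and $L\ge3$, a deterministic method finds the root with error at most $\varepsilon\varrho$ from at most

$$C\,n\,\min\big\{\ln (2n)\,\big(\ln L+\ln^2 (2n)\big),\ \ \ln L+n\big\} \tag{2}$$

values of $f$. The constant $C$ is absolute. In particular it does not depend on the norm, or on the rank or conditioning of the derivative at the root. Thus $n$ correct digits cost no more than $O(\ln^3 2n)$ divided differences.

In the maximum norm, every deterministic method needs at least a constant times $n\ln(1+L/n)$ evaluations, even if each also supplies the whole derivative. For this norm, (2) is therefore optimal within a factor $C\ln^3 2n$ when $L\ge n$, and within a constant factor when $\ln L\ge n$. We count only evaluations, and assume exact values and exact arithmetic. The constants are large, and no claim of practical efficiency is made.

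Efficient methods without derivatives are well known near a simple root [4], but their estimates depend on the inverse of the derivative there. At singular roots, Broyden's method converges linearly in the cases studied in [7], while acceleration has relied on more smoothness and on the structure of the singularity [9], [11]. Methods for nonsmooth contractions, such as [6], have bounds proportional to $L$. We know of no published bound for the whole class (1) which is nearly linear in $n$ and sublinear in $L$.

The proof follows a path of approximate solutions and takes long steps where the path is straight, as Vavasis and Ye [15] did in linear programming. The main observation is that (1) forces the derivative to act almost as a known scalar in its nearly singular directions, which therefore need not be measured. This is related to the theorem of Bohnenblust and Karlin [3] that the identity is a vertex of the unit ball of operators. The other directions are measured less often as they grow older. We also borrow least squares secant models [2], recycled Krylov subspaces [13], and rebuilding by levels [1].

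**Some notations.** The space $E$ is real and $n$-dimensional, with norm $|\cdot|$ and closed unit ball $U$. By John's theorem [10] there is a Euclidean norm with
$$|u|\le\|u\|\le\sqrt n\,|u|.$$
We fix one; the method uses only this norm. The same symbols denote the induced operator norms. Orthogonality, distances to subspaces and singular values refer to $\|\cdot\|$. The letter $C$ denotes absolute constants.

## 1. The path of approximate solutions.

**Definition.** The class $\mathcal K(E)$ consists of the differentiable maps $f:U\to E$ such that, for some $\alpha\ge1$,
$$|f'(x)-f'(y)|\le|x-y|,\qquad |f(0)|\le\tfrac12,\qquad |\alpha I-f'(0)|\le\alpha-1 .$$

Hypotheses (1) reduce to this form. By [14, Section 2], $f'(x)=[x,x;f]$ exists and has Lipschitz constant $2H$. Enlarge $H$ until the last inequality in (1) is an equality. Then $2H\varrho=d_0-Hq_0$ and $H\varrho^2=r_0d_0$. It follows that
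$$z\mapsto(2r_0)^{-1}A_0^{-1}f(x_0+\varrho z)$$
belongs to $\mathcal K(E)$, with $\alpha=d_0/(d_0-Hq_0)$.

From now on $f\in\mathcal K(E)$, and $[x,y]$ denotes the mean of $f'$ over the segment from $x$ to $y$. Since $|\alpha I-[x,y]|\le\alpha-1+\frac12(|x|+|y|)$, we have
$$|[x,y]^{-1}|\le\frac{2}{2-|x|-|y|}\qquad(|x|+|y|<2). \tag{3}$$
Put $F_\sigma(z)=f(z)-\sigma^2f(0)$.

**1.1. Lemma.** *For $0\le\sigma\le1$, the map $F_\sigma$ has exactly one zero $X(\sigma)$ in $U$. We have $|X(\sigma)|\le1-\sigma$ and $|X(\sigma)-X(s)|\le|\sigma-s|$. For $\sigma>0$ and $z\in U$,*
$$|z-X(\sigma)|\le 2|F_\sigma(z)|/\sigma. \tag{4}$$

**Proof.** For $\sigma>0$, the map $z\mapsto z-\alpha^{-1}F_\sigma(z)$ is a contraction on the ball $|z|\le1-\sigma$. Its values have norm at most
$$\alpha^{-1}\Big[\big(\alpha-1+\tfrac{1-\sigma}2\big)(1-\sigma)+\tfrac{1-\sigma^2}2\Big]=1-\sigma .$$
Let $X(\sigma)$ be its fixed point. Inequality (3) gives (4) and the Lipschitz estimate. Hence $X(0)=\lim_{\sigma\to0} X(\sigma)$ exists and is a root of $f$. By (4), any root in $U$ is within $\sigma$ of $X(\sigma)$ for all $\sigma$, which proves uniqueness. ∎

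Write $x^*=X(0)$ and $D=f'(x^*)$. For $0<\sigma\le1$ and $\rho>0$ put
$$J_\sigma=f'(X(\sigma))=D+\sigma K_\sigma,\qquad R_\sigma=\sigma J_\sigma^{-1},\qquad \Pi_\rho=\rho(\rho I+D)^{-1}.$$
We have $|\alpha I-J_\sigma|\le\alpha-\sigma$ and $|\alpha I-D|\le\alpha$. Consequently
$$|K_\sigma|,\ |R_\sigma|,\ |\Pi_\rho|\le1,\qquad |R_\sigma D|\le2\sigma,\qquad |D\Pi_\rho|\le2\rho,\qquad X'(\sigma)=2R_\sigma f(0).$$

**1.2. Lemma.** *If $\rho\le\sigma$, then $|\Pi_\rho(I-K_\sigma)\Pi_\rho|\le3\sqrt{\rho/\sigma}$.*

**Proof.** Complexify $E$ with the norm $|x+iy|=\max_t|x\cos t+y\sin t|$, which preserves the norms of real operators. Consider
$$T(\mu)=(\alpha-\sigma+\rho+\mu)I-(\alpha I-J_\sigma)-\mu K_\sigma .$$
On the disc $|\mu-\sigma|\le\frac12\sqrt{\rho\sigma}$ we have
$$|\mu|-\operatorname{Re}\mu=\frac{(\operatorname{Im}\mu)^2}{|\mu|+\operatorname{Re}\mu}\le\frac\rho4.$$
So $T(\mu)$ is invertible there, with $|T(\mu)^{-1}|\le 4/(3\rho)$. Since $T(\sigma)=\rho I+D$, the derivative of $T(\mu)^{-1}$ at $\sigma$ is $-\rho^{-2}\Pi_\rho(I-K_\sigma)\Pi_\rho$. Cauchy's estimate gives the result. ∎

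**1.3. Lemma.** *Let $0<\gamma<1$, and let $m$ be the number of singular values of $D$ in $[\gamma^4\sigma,\sigma/\gamma]$. Each of the operators*
$$R_\sigma-R_\sigma^2,\qquad R_s-R_\sigma\quad(\gamma\sigma\le s\le\sigma)$$
*is the sum of an operator of rank at most $Cm$ and an operator $S$ with $|S|\le C\sqrt n\,\gamma$.*

**Proof.** Write $A\approx B$ if $A-B$ is such a sum. Put $\rho=\gamma^3\sigma$ and $\Pi=\Pi_\rho$. The singular value decomposition gives $D=D_0+D_1+DZD$, where
$$\|D_0\|\le\gamma^4\sigma,\qquad \operatorname{rank}D_1=m,\qquad \|Z\|\le\gamma/\sigma .$$
Hence $R_sD\Pi/\rho\approx0$ and $\Pi D\Pi/\rho\approx0$. Since $I-\Pi=D\Pi/\rho$ and $I-R_sK_s=R_sD/s$, we obtain
$$R_s\Pi\approx R_s,\qquad \Pi^2\approx\Pi,\qquad R_sK_s\Pi\approx\Pi .$$
Lemma 1.2 now yields
$$R_s\approx R_s\Pi^2\approx R_s\Pi K_s\Pi\approx R_sK_s\Pi\approx\Pi .$$
Both assertions follow. ∎

## 2. Divided differences on a subspace.

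Fix $L\ge3$ and put
$$\Gamma=(C_0n\ln L)^4,\qquad w=\lceil40\ln\Gamma\rceil,\qquad \Lambda=2L+2+w,\qquad h=e^{-20\Lambda}.$$
Here $C_0$ is a large absolute constant. Until it is fixed in Section 4, the constants $C$ do not depend on it. Thus $\Gamma$ exceeds any factor $Cn^3$ that occurs.

The process will generate a sequence of *tasks*. A task asks for an approximate solution of $Ju=r$, where $J=f'(x)$. It comes with numbers $\sigma=e^{-\tau}$ and $\gamma=e^{-\ell}$ such that
$$0\le\tau<\Lambda,\qquad w\le\ell\le\Lambda,\qquad |x-X(\sigma)|\le\gamma\sigma. \tag{5}$$
The *time* $\tau$ never decreases from one task to the next. From (5) we get
$$|J^{-1}|\le2/\sigma,\qquad |J-D|\le2\sigma,\qquad |\sigma J^{-1}-R_\sigma|\le2\gamma. \tag{6}$$

The aim of this section is an operation, called an *update*, which approximates $J$ on a given subspace. We assume that the numbers of updates and of probes (defined next) never exceed $\Gamma/2$. This is verified in Section 4.

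**Probes.** A probe in the direction $u$, where $\|u\|=1$, records the quotient $y=(f(x+hu)-f(x))/h$. Once $f(x)$ is known, it costs one value. Before the first task we probe an orthonormal basis at $x=0$, with $\sigma=1$.

Let $(u_i,y_i)$ be the probes made so far. Given weights $\eta_i>0$, represent $u=\sum c_iu_i$ so as to minimize $\sum c_i^2\eta_i^2$, and put
$$\phi(u)=\Big(\sum c_i^2\eta_i^2\Big)^{1/2},\qquad Mu=\sum c_iy_i .$$
Then $M$ is linear and $\phi$ is a Euclidean norm. Further probes can only decrease $\phi$.

We reserve $(\phi,M)$ for the choice in which $\eta_i$ is the value of $\sigma$ when probe $i$ was made. Changing the weights of the probes of the current task to $h$ gives $(\phi_0,M_0)$, with $\phi_0\le\phi$. By (6), $|y_i-Du_i|\le3\eta_i$ for the first choice, and $|y_i-Ju_i|\le5\eta_i$ for the second. The Cauchy–Schwarz inequality gives
$$\|(M-D)u\|\le\Gamma\phi(u),\qquad \|(M_0-J)u\|\le\Gamma\phi_0(u). \tag{7}$$

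**Pairs.** We keep a list, initially empty, of pairs $(v_i,z_i)$, $i\le k$, and put $Y=\operatorname{span}(z_1,\dots,z_k)$. A pair is created only at the end of a task, from a vector $v$ such that
$$\sigma\|v\|\le\Gamma^{-3},\qquad \|Jv-\hat z\|\le\Gamma^{-3}\ \text{ for some }\hat z\perp Y\text{ with }\|\hat z\|=1. \tag{8}$$
The vector $z_i$ is $\|v_i\|$ times the result of a probe in the direction of $v_i$.

The *age* of a pair is $a_i=\tau-\ln\|v_i\|$; it always exceeds 1. Let $p(t)$ be the number of pairs of age at most $t$. At the start of each task we *renew* $z_i$ by a new probe if $a_i$ has more than doubled since the last one. Thus
$$|z_i-Dv_i|\le3\min(\Gamma^{-3},e^{-a_i/2}). \tag{9}$$

**2.1. Lemma.** *The $z_i$ are linearly independent, and each is renewed at most $C\ln\Lambda$ times. Furthermore:*

1°. *For $\lambda\ge w$, we have $\|Du\|\ge e^{7\lambda}\sigma\|u\|$ on a subspace of $Y$ of codimension at most $p(8\lambda)$.*

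2°. *We have $\|R_\sigma u\|\le10n\gamma\|u\|$ on a subspace of $Y$ of codimension at most $p(2\ell)$.*

**Proof.** By (6), (8) and (9), every version of $z_i$ is within $\Gamma^{-2}$ of the corresponding $\hat z$. The Gram matrix of the $z_i$ therefore differs entrywise from the identity by at most $C\Gamma^{-2}$. This gives independence, and also
$$\sum|c_i|\le2\sqrt n\,\Big\|\sum c_iz_i\Big\|.$$
The time between successive probes of a pair exceeds its age at the earlier one. This age doubles each time, so there are at most $C\ln\Lambda$ renewals.

For 1°, put $\rho=\Gamma e^{7\lambda}\sigma$. If $a_i>8\lambda$, then
$$|\Pi_\rho z_i|\le2\rho|v_i|+3\Gamma^{-3}\le5\Gamma^{-3}.$$
On the span of these $z_i$ we get $|\Pi_\rho u|\le|u|/2$. Hence $|u|/2\le|(I-\Pi_\rho)u|\le|Du|/\rho$, which implies 1°.

If $a_i>2\ell$, then $|R_\sigma z_i|\le2\sigma|v_i|+3\gamma\le5\gamma$. This gives 2°. ∎

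**Levels.** We also keep a list of levels $0,1,\dots,d$. Level $j$ has a starting time $\tau_j$, a *width* $\lambda_j$ and, if $j\ge1$, a *weight* $P_j$. Level 0 is permanent, with $\tau_0=0$ and $\lambda_0=\Lambda$. Any other level *expires* when $\tau\ge\tau_j+\lambda_j$, or when at least $P_j/4$ pairs have been created since it was opened.

At the start of a task, close the first expired level, if there is one, and all later levels. Then repeat the following operation until it stops.

> Put $P=p(8\lambda_d)$, and stop if $P=0$. Let $t$ be the $\lceil P/2\rceil$-th smallest age, and stop if $t<16w$. Otherwise open a new last level with starting time $\tau$, width $t/16$ and weight $P$.

In particular, $w\le\lambda_{j+1}\le\lambda_j/2$.

This describes *variant A*. *Variant B* has one further rule: after every task which creates a pair, probe an orthonormal basis, close all levels except level 0, and open levels again as above. Let $\tau^\circ$ be the time of the latest such rebuilding.

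**2.2. Lemma.**

1°. *We have $d\le C\ln2n$.*

2°. *The weights of all levels ever opened sum to at most $Cn(\ln\Lambda+\ln2n)$ in variant A, and to at most $Cn(\ln\Lambda+n)$ in variant B.*

3°. *Let $j$ be the last level with $\lambda_j\ge\ell$, after the levels have been adjusted for a task. Then $p(8\lambda_j)\le3p(17\ell)$.*

4°. *In variant B, at most five of the current levels have $\tau_j>\tau^\circ$.*

**Proof.** When level $j$ is opened, $p(8\lambda_j)<P_j/2$. Ages only increase, so $p(8\lambda_j)<3P_j/4$ until it expires. Hence $P_{j+1}<3P_j/4$. This proves 1°, and shows that levels $j,\dots,d$ have total weight at most $4P_j\le4n$.

For 2°, the final list and the at most $n$ rebuildings contribute at most $4n$ each. It remains to sum the weights of the first expired levels. Those which expire through the creation of pairs contribute at most $4n$ for each position in the list.

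Suppose that a level expires through time. At least $P_j/2$ pairs have age at most $17\lambda_j$ throughout $[\tau_j,\tau_j+\lambda_j)$. Charge each of them at the rate $1/\lambda_j$ over this interval. Levels which charge at the same instant belong to the list simultaneously, so their widths decrease geometrically. A pair of age $a$ is thus charged at a total rate of at most $34/a$, and pays at most $34\ln(1+\Lambda)$ in all. This proves 2°.

In 3°, if $j=d$, the stopping rule gives $p(8\lambda_d)\le2p(16w)$. If $j<d$, then
$$p(8\lambda_j)\le\tfrac54P_{j+1}\le\tfrac52\,p(17\lambda_{j+1})\le\tfrac52\,p(17\ell).$$

For 4°, put $\Delta=\max(w,\tau-\tau^\circ)$, and let $j$ be the first level with $\tau_j>\tau^\circ$. Level $j-1$ has been present since the rebuilding. Let $t^\circ$ be the number $t$ computed after level $j-1$ in that rebuilding. Either no level was then opened, or the level opened has since expired through time. In both cases $t^\circ\le16\Delta$. No pair has been created since, so $P$ has not increased. Therefore
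$$16\lambda_j\le t^\circ+\tau-\tau^\circ\le17\Delta.$$
On the other hand, every level $i\ge j$ satisfies $16\lambda_i\ge\tau_i-\tau^\circ$, $\lambda_i>\tau-\tau_i$ and $\lambda_i\ge w$. Thus $\lambda_i\ge\Delta/17$. As the widths at least halve, there are at most five such levels. ∎

**Updates.** A *sweep* of a subspace $V$ has parameters $(\psi,\theta,\eta)$, where $\psi$ is $\phi$ or $\phi_0$. Using the current $M$, form
$$\tilde g(u)=\big(\eta^2\|u\|^2+\theta^{-8}\|Mu\|^2\big)^{1/2}.$$
Diagonalize $\psi^2$ with respect to $\tilde g^2$ on $V$, and probe the direction of each basis vector with $\psi(u)>t\,\tilde g(u)$. In the $i$-th update of the whole process, the threshold is $t=1+i/\Gamma$.

An *update* of $V$ consists of the following sweeps.

- For $j=1,\dots,d$ in turn, the sweep of level $j$, with parameters $(\phi,\,e^{\lambda_{j-1}},\,e^{w-\tau_j})$.
- A *final* sweep with parameters $(\phi_0,\,e^{\lambda_j},\,\sigma e^{-\lambda_j})$, where $j$ is as in Lemma 2.2, 3°.

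The first update of every task will have $V=Y$.

**2.3. Proposition.** *After an update,*
$$\|(M_0-J)u\|\le\Gamma^2\gamma\,\|Ju\|\qquad(u\in V). \tag{10}$$
*The first sweep of a level uses at most $P_j$ probes. The final sweep in the first update of a task uses at most $3p(17\ell)$. Every other sweep uses at most $\dim V-\dim(V\cap V^-)$, where $V^-$ is the subspace of the preceding update. In variant B, levels with $\tau_j=\tau^\circ$ use none.*

**Proof.** Consider a sweep, and suppose that at its beginning
$$\phi(u)\le2\theta^2\sigma\|u\|+2\theta^{-8}\|Du\|\qquad(u\in V). \tag{11}$$
Define $g$ in the same way as $\tilde g$, with $D$ in place of $M$. In every sweep $\eta\ge\sigma/\theta$, so (11) gives $\phi\le3\theta^3g$. By (7),
$$|\tilde g-g|\le3\Gamma\theta^{-1}g\le\Gamma^{-3}g\quad\text{on }V. \tag{12}$$
A vector which is probed satisfies $\psi(u)\le e^{-w}\eta\|u\|$ afterwards. Expanding in the diagonalizing basis, we find that after the sweep
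$$\psi\le(t+\sqrt n\,e^{-w})\,\tilde g\le(t+\Gamma^{-2})\,g\le2g\quad\text{on }V. \tag{13}$$

The initial probes give (11) for $\theta=e^{\lambda_0}$. For $j\ge1$, inequality (13) for level $j$ implies (11) for $\theta=e^{\lambda_j}$, because $e^{w-\tau_j}\le e^{2\lambda_j}\sigma$ and $\lambda_{j-1}\ge2\lambda_j$. By induction, (11)–(13) hold in every sweep. For the final sweep, (13) and (6) give
$$\phi_0(u)\le2\gamma\,(\sigma\|u\|+\|Du\|)\le14\sqrt n\,\gamma\|Ju\|.$$
Together with (7), this proves (10).

The number of probes in a sweep is at most the codimension of any subspace of $V$ on which $\psi\le t\tilde g$ holds beforehand. If $\|Du\|\ge\theta^7\sigma\|u\|$, then (11) gives $\psi(u)\le4\theta^{-1}g(u)\le\tilde g(u)$. Lemma 2.1, 1° and Lemma 2.2, 3° now give the first two counts.

Every other sweep repeats a sweep of the preceding update with the same $g$. Since then, $\psi$ has not increased and the threshold has risen by $1/\Gamma$. By (12) and (13), $\psi\le t\tilde g$ on $V\cap V^-$, which gives the third count.

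Finally, in variant B we have $\phi(u)\le e^{-\tau^\circ}\|u\|$ on all of $E$. This gives the last assertion. ∎

## 3. The linear equations.

Put $\kappa=\gamma^{1/4}$, so that $\kappa\le\Gamma^{-10}$. A task with right-hand side $r$ is carried out as follows.

1°. Renew the pairs and adjust the levels. Update $V=Y$, and then $V=Y+\operatorname{span}(r)$.

2°. While some $u\in V$ has $\|M_0u\|=1$ and $\operatorname{dist}(M_0u,V)>\kappa$, adjoin $M_0u$ to $V$ and update.

3°. Keep the resulting $M_0$ fixed. The answer is the $u\in V$ which minimizes $\|M_0u-r\|$.

4°. While some $v\in V$ has $\|M_0v\|=1$, $M_0v\perp Y$ and $\sigma\|v\|\le\Gamma^{-3}$, create a pair from it.

By (10), the vectors used in 4° satisfy (8).

**3.1. Proposition.** *The answer satisfies $|Ju-r|\le\frac12\gamma^{1/8}|r|$. Let $m$ be as in Lemma 1.3, and let $k$ and $k^+$ be the numbers of pairs before and after the task. Then the number $N$ of vectors adjoined in 2° satisfies*
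$$N\le2(k^+-k)+2p(2\ell)+Cm. \tag{14}$$

**Proof.** By (10), $M_0$ is injective on $V$. When 2° stops, $V$ and $M_0V$ have the same dimension, and their largest principal angle has sine at most $\kappa$. For $z\in V$, let $Bz\in V$ minimize $\|M_0Bz-z\|$. Then $B$ is linear, and
$$\|M_0Bz-z\|\le\kappa\|z\|,\qquad\|JBz-z\|\le2\kappa\|z\|. \tag{15}$$
Taking $z=r$ proves the first assertion.

Write $R=R_\sigma$. Let $u_1,\dots,u_N$ be the vectors chosen in 2°. Put $b_j=M_0u_j-\sigma u_j$, with $M_0$ as it was when $u_j$ was chosen. Then $b_j$ lies in the enlarged space $V$, and its distance from the preceding one exceeds $\kappa$. By (6) and (10),
$$\|Ju_j\|\le2,\qquad\|b_j\|\le5\sqrt n,\qquad\|b_j-(I-R)Ju_j\|\le3\Gamma^2\gamma .$$

Lemma 1.3 provides an orthogonal projection $Q$ with
$$\operatorname{rank}(I-Q)\le Cm,\qquad\|Q(R-R^2)\|\le Cn\gamma .$$
Let $Y_0$ be the subspace in Lemma 2.1, 2°, and let $b_j'$ be the component of $b_j$ orthogonal to $Y_0$. The preceding estimates give $\|QRb'_j\|\le\Gamma^3\gamma$.

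The matrix with columns $b'_j$ has singular values at most $5n$, and their product is at least $\kappa^N$. At least $N/2$ of them are therefore at least $\kappa^2/(5n)$. The corresponding left singular vectors span a subspace $Y_1\subset V$ orthogonal to $Y_0$, and
$$\|QRz\|\le\Gamma^4\gamma\kappa^{-2}\|z\|\le\kappa\|z\|\qquad(z\in Y_0\oplus Y_1).$$
Let $Y_2$ be the intersection of $Y_0\oplus Y_1$ with the kernel of $(I-Q)R$. Then $\|Rz\|\le\kappa\|z\|$ on $Y_2$, and
$$\dim Y_2\ge k-p(2\ell)+N/2-Cm .$$

For $z\in Y_2$, inequalities (6) and (15) give
$$\sigma\|Bz\|=\|\sigma J^{-1}JBz\|\le7\sqrt n\,\kappa\|z\|\le\Gamma^{-3}\|M_0Bz\| .$$
By (15), $M_0B$ is injective. As long as $\dim Y<\dim Y_2$, the space $M_0BY_2$ contains a unit vector orthogonal to $Y$, so 4° continues. Hence $k^+\ge\dim Y_2$, which is (14). ∎

By *solving* $Ju=r$ we shall mean 80 rounds of iterative refinement. Starting with $r^{(0)}=r$, let $u^{(j)}$ be the answer to the task with right-hand side $r^{(j)}$. Obtain $r^{(j+1)}$ by subtracting from $r^{(j)}$ the approximation to $Ju^{(j)}$ given by one difference quotient with step $h$.

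The error in this approximation is at most $h\|u^{(j)}\|\le\gamma^{18}|r^{(j)}|$. Thus $|r^{(j+1)}|\le\gamma^{1/8}|r^{(j)}|$, and $u=\sum u^{(j)}$ satisfies
$$|Ju-r|\le\gamma^9|r|. \tag{16}$$

## 4. The process and its cost.

We need an estimate for the inexact chord iteration.

**4.1. Lemma.** *Let $0<\delta\le\xi\le1/20$. Suppose that $|y-X(s)|\le\xi s$ and $\delta|F_s(y)|\le\xi^2s^2$. Put $y^{(0)}=y$ and $y^{(j+1)}=y^{(j)}-u^{(j)}$, where*
$$|f'(y)u^{(j)}-F_s(y^{(j)})|\le\delta|F_s(y^{(j)})|.$$
*Then the iterates stay in $U$, and $|F_s(y^{(j)})|\le\xi(10\xi)^js^2$ for $j\ge1$.*

**Proof.** Put $e_j=|y^{(j)}-X(s)|/s$ and $t_j=|F_s(y^{(j)})|/s^2$. We have $|f'(y)^{-1}|\le2/s$. On the ball of radius $\xi s$ about $X(s)$, the derivative differs from $f'(y)$ by at most $2\xi s$. While the iterates remain in this ball,
$$e_{j+1}\le4\xi e_j+2\delta t_j,\qquad t_{j+1}\le\delta t_j+2\xi(e_j+e_{j+1}).$$
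Let $\beta_j=\xi(10\xi)^j$. If $e_j\le\beta_j$ and $\delta t_j\le\xi\beta_j$, these inequalities give first $e_{j+1}\le\beta_{j+1}$ and then $t_{j+1}\le\beta_{j+1}$. The result follows by induction. ∎

A *state* of the process is a triple $(x,\sigma,\ell)$ with $x\in U$, $\ell\in\{w,2w,4w,\dots\}$ and
$$|F_\sigma(x)|\le\gamma^8\sigma^2,\qquad\gamma=e^{-\ell}. \tag{17}$$
Thus, as in [14], the approximate sets depend on two parameters. We start at $(0,1,w)$, and stop when $\tau=\ln(1/\sigma)\ge L+1$.

One *step* goes as follows. Put $s=\gamma\sigma$ and $J=f'(x)$. Solve
$$Ju=2\sigma(\sigma-s)f(0),$$
put $y=x-u$, and solve $Jv=F_s(y)$. Call the step *successful* if $\|v\|\le\gamma^4\sigma$.

- If it is successful, make 30 chord iterations for $F_s$ from $y$, using tasks at $(y,s,\ell)$. The result, together with $s$ and $2\ell$, is the new state.
- If it fails and $\ell>w$, halve $\ell$.
- If it fails and $\ell=w$, make $40w$ short moves. Each consists of $12w$ chord iterations from $x$ for $F_{\sigma'}$, where $\sigma'=e^{-1/40}\sigma$, using tasks at $(x,\sigma,w)$. The result and $\sigma'$ then replace $x$ and $\sigma$.

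**4.2. Theorem.** *Let $E$ be any real normed space of dimension $n$, let $f\in\mathcal K(E)$, and let $L\ge3$. The process stops at a point with $|x-x^*|\le e^{-L}$. The number of values of $f$ used is at most*
$$Cn\ln(2n)\big(\ln L+\ln^2(2n)\big)\ \text{ in variant A},\qquad Cn(\ln L+n)\ \text{ in variant B}.$$

**Proof.** *Correctness.* By (4) and (17), $|x-X(\sigma)|\le2\gamma^8\sigma$. The error at the end is therefore at most $2\sigma\le e^{-L}$. Every step preserves the inequality $\ell\le\tau+w$, so all tasks have $\tau<\Lambda$ and $\ell\le\Lambda$.

From (6) and (16) we get $|u-(\sigma-s)X'(\sigma)|\le5\gamma^8\sigma$. It follows that $y\in U$, and that $y$ and $X(s)$ are both within $\sigma$ of $x$. Moreover,
$$|y-X(s)|\le7\gamma^8\sigma+\sigma\max_{s\le t\le\sigma}|R_t-R_\sigma|. \tag{18}$$
Taylor's formula at $x$ gives $|F_s(y)|\le3\sigma^2$. Hence $|v-J^{-1}F_s(y)|\le6\gamma^9\sigma$.

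Let $A=[y,X(s)]$, so that $F_s(y)=A(y-X(s))$. We have $|A-J|\le\sigma$ and, by (3), $|A^{-1}|\le2/s$. Thus
$$|A^{-1}J|\le3/\gamma,\qquad|J^{-1}A|\le3. \tag{19}$$
In a successful step it follows that $|y-X(s)|\le6\gamma^2s\le\gamma s$, so the tasks at $y$ satisfy (5). Lemma 4.1, with $\xi=\gamma$ and $\delta=\gamma^9$, gives a final residual of at most $\gamma^{16}s^2$. This is (17) for the new state.

Halving $\ell$ preserves (17). So does a short move, by Lemma 4.1 with $\xi=1/20$.

*The number of tasks.* On the time axis, mark the numbers $-\ln\beta$, where $\beta$ runs through the nonzero singular values of $D$. Mark also the numbers $\ln\|v_i\|$ for all pairs ever created. There are at most $2n$ marks, counted with multiplicity. For a step beginning at $(\tau,\ell)$, let $\nu$ be the number of marks within $24\ell$ of $\tau$.

If $\nu=0$, then Lemma 1.3, with $\gamma^6$ in place of $\gamma$, bounds the maximum in (18) by $\gamma^5$. By (19) the step succeeds. Thus every failure has $\nu\ge1$.

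Between two steps with the same $\ell$, time advances by at least $\ell/2$. Indeed, either the first of them advances it by $\ell$, or a success with parameter $\ell/2$ must intervene. Consequently $\sum\nu\le Cn$ for each value of $\ell$, and there are at most $C\ln\Lambda$ such values.

It follows that there are at most $Cn\ln\Lambda$ failures, of which at most $Cn$ have $\ell=w$. The successes outnumber the failures by at most $C\ln\Lambda$, since each success doubles $\ell$.

A step contains at most $C$ tasks, or at most $Cw^2$ if it includes short moves. Each of its tasks has $m\le\nu$ and $p(17\ell)\le\nu$. Therefore, with $S=n(\ln\Lambda+w^2)$,
$$\sum_{\text{tasks}}\big(1+m+p(17\ell)\big)\le CS. \tag{20}$$

*The number of values.* At most $n$ pairs are created. By (14) and (20), there are at most $CS$ updates. From one update to the next, $V$ acquires new directions only from a right-hand side, an adjoined vector, or a created or renewed $z_i$. Hence
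$$\sum_{\text{updates}}\big(\dim V-\dim(V\cap V^-)\big)\le CS .$$
By Proposition 2.3 and Lemma 2.2, the sweeps use at most $CS\ln2n$ probes in variant A, and at most $C(S+n^2)$ in variant B. The rebuildings in variant B use at most $n^2$ probes. All other evaluations number at most $CS$.

It remains to justify the assumption made in Section 2. The counts just obtained apply to every initial sequence of completed tasks for which that assumption holds. They are at most $Cn^2(\ln\Lambda+w^2)\le C\Gamma^{3/4}$. One further task makes at most $Cn^3$ probes and updates. Fix $C_0$ so large that both quantities are below $\Gamma/4$. The assumption then follows by induction on the tasks.

Finally, $\ln\Lambda+w^2\le C(\ln L+\ln^22n)$, which gives the stated bounds. ∎

Choosing the better variant, and undoing the normalization of Section 1, we obtain (2).

## 5. Optimality.

The lower bound uses an adversary of the kind familiar from [5] and [12].

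**5.1. Proposition.** *Let $L\ge3$. Suppose that a deterministic method finds $x^*$ with error at most $e^{-L}$ for every $f\in\mathcal K(\ell_\infty^n)$. Then for some $f$ it makes at least $C^{-1}n\ln(1+L/n)$ evaluations, even if an evaluation returns both $f(x)$ and $f'(x)$.*

**Proof.** Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ which equals 1 on $[-\frac12,\frac12]$ and 0 outside $(-1,1)$. Choose $C_1\ge1$ with $|\chi'|\le C_1$ and $|\chi''|\le C_1^2$, and put $b=16C_1^2$. For integers $1\le k\le n$ and $m\ge1$, set
$$\lambda=b(2b)^{-2^m},\qquad s_i=\tfrac12\lambda^{i-1}.$$
Begin with the map whose components are
$$f_i(x)=\begin{cases}-\frac12(1-x_i)^2,&x_i\le1-2s_i,\\[2pt] 2s_i(x_i-\zeta_i),&x_i\ge1-2s_i,\end{cases}\qquad \zeta_i=1-s_i .$$
It belongs to $\mathcal K(\ell^n_\infty)$ with $\alpha=1$, and its root is $\zeta$.

The adversary modifies $f$ and $\zeta$, and maintains a decreasing sequence of boxes
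$$Q=\{x:\ |x_i-\zeta_i|\le2^{j-i}\rho\ \text{ for }i\le j\}$$
with the following properties.

- Neither the origin nor any earlier query lies in $Q$.
- On $Q$ we have $f_i(x)=2s_i(x_i-\zeta_i)$ for $i\le j$.
- The components with $i>j$ are unchanged.

Initially $j=1$ and $\rho=s_1/2$.

When a query is made, put $\rho'=\rho^2/(bs_j)$ and add to $f_j$ one of the two functions
$$\mp4s_j\rho'\prod_{i\le j}\chi\Big(\frac{x_i-\zeta_i}{2^{j-i}\rho}\Big).$$
The absolute values of the second partial derivatives of this function sum to at most $4s_j\rho'C_1^2(2/\rho)^2=1$. It is supported in $Q$, where $f_j$ was affine. Hence the new map still belongs to $\mathcal K(\ell_\infty^n)$, and it agrees with all earlier answers.

Replace $\zeta_j$ by $\zeta_j\pm2\rho'$ and $\rho$ by $\rho'$. The two possible new boxes are disjoint. Since $\rho'\le\rho/32$, the product above equals 1 on both. Choose a sign for which the new box misses the query, and answer according to the new map. The three properties persist, and $\zeta$ remains the root in $U$.

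Each query squares $\rho/(bs_j)$. After $m$ queries we have $\rho=\lambda s_j=s_{j+1}$. If $j<k$, now increase $j$ by one, halve $\rho$, and continue.

Suppose that the method makes at most $km-1$ evaluations. Add dummy queries if necessary, and treat its output as query number $km$. The output lies outside the last box, so its error exceeds $\frac12\lambda^k\ge(2b)^{-k2^m}$. Thus $km$ evaluations are necessary whenever $k2^m\le L'$, where $L'=L/\ln(2b)$.

If $L'\ge2$, take $k=\min(n,\lfloor L'/2\rfloor)$ and $m=\lfloor\log_2(L'/k)\rfloor$. Then $km\ge C^{-1}n\ln(1+L/n)$. If $L'<2$, it suffices to note that at least one evaluation is needed. ∎

**5.2. Corollary.** *Consider deterministic methods which attain error $\varepsilon=e^{-L}$, $L\ge3$, on $\mathcal K(\ell^n_\infty)$. If $\ln L\ge n$, the least worst-case number of evaluations lies between two absolute positive multiples of*
$$n\ln\ln(1/\varepsilon),$$
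*whether or not derivatives are supplied with the values. If $L\ge n$, supplying derivatives reduces that number by at most a factor $C\ln^32n$.*

**Proof.** If $\ln L\ge n$, then $L\ge n^2$, so $\ln(1+L/n)\ge\frac12\ln L$. If $L\ge n$, then $\ln L\le C\ln(2n)\ln(1+L/n)$. Now compare Theorem 4.2 with Proposition 5.1. ∎

We do not know whether the powers of $\ln 2n$ in Theorem 4.2 can be removed.

## REFERENCES

1. J. L. Bentley and J. B. Saxe, *Decomposable searching problems I. Static-to-dynamic transformation*, J. Algorithms 1 (1980), 301–358.
2. M. Bierlaire, F. Crittin and M. Thémans, *A multi-iterate method to solve systems of nonlinear equations*, European J. Oper. Res. 183 (2007), 20–41.
3. H. F. Bohnenblust and S. Karlin, *Geometrical properties of the unit sphere of Banach algebras*, Ann. of Math. 62 (1955), 217–229.
4. R. P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal. 10 (1973), 327–344.
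5. R. P. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math. 20 (1973), 327–341.
6. X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, Proc. 56th ACM Symposium on Theory of Computing, 2024.
7. D. W. Decker and C. T. Kelley, *Broyden's method for a class of problems having singular Jacobian at the root*, SIAM J. Numer. Anal. 22 (1985), 566–574.
8. W. B. Gragg and R. A. Tapia, *Optimal error bounds for the Newton–Kantorovich theorem*, SIAM J. Numer. Anal. 11 (1974), 10–13.
9. A. Griewank, *On solving nonlinear equations with simple singularities or nearly singular solutions*, SIAM Rev. 27 (1985), 537–563.
10. F. John, *Extremum problems with inequalities as subsidiary conditions*, in: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187–204.
11. M. Karapetyants, V. Kolmogorov and J. Zapata, *A superlinear arclength endgame for corank-one singular polynomial systems*, arXiv:2607.06329 (2026).
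12. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
13. M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson and S. Maiti, *Recycling Krylov subspaces for sequences of linear systems*, SIAM J. Sci. Comput. 28 (2006), 1651–1674.
14. F.-A. Potra and V. Pták, *Nondiscrete induction and a double step secant method*, Math. Scand. 46 (1980), 236–250.
15. S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming 74 (1996), 79–120.
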